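# Bayesian model averaging in large G-Wishart graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard Bayesian analysis of a Gaussian graphical model sums ratios of G-Wishart normalising constants over all graphs. Neither the constants nor the sum are tractable. We evaluate the constants, and the edge probabilities that the sum yields, when the dimension $p$, the sample size and the mean degree of a random graph grow in proportion. We first obtain the prior normalising constant in closed form to leading exponential order. We then let the shape parameter of the prior grow with $p$ and exceed half the mean degree. In that case the model-averaged Bayes factor of an edge is asymptotically a Savage–Dickey ratio for a single statistic with a normal null distribution. For any fixed accuracy, these statistics are obtained for all pairs from a number of eigendecompositions that does not depend on $p$. The results hold for every ratio of sample size to dimension, and they determine the best receiver operating characteristic curve available to any method.

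## 1 Introduction

In a Gaussian graphical model, the missing edges of a graph $G$ are zeros of the precision matrix $\Omega$. The usual Bayesian treatment places a prior on $G$ and the conjugate G-Wishart prior on $\Omega$ given $G$ (Roverato, 2002). It reports the posterior probability of each edge, averaged over all graphs.

Two obstacles arise. First, the G-Wishart normalising constant has no elementary form for a general graph. There are Monte Carlo estimates (Atay-Kayis and Massam, 2005), exact series and integral representations (Uhler et al., 2018; Wong et al., 2024), and an approximate ratio for neighbouring graphs (Mohammadi et al., 2023). Second, there are $2^{p(p-1)/2}$ graphs, and these are explored by Markov chains (Mohammadi and Wit, 2015; Vogels et al., 2026). Asymptotic theory mostly concerns regimes in which the posterior concentrates on one graph (e.g. Lee and Cao, 2021).

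Leday and Richardson (2018) avoid both obstacles by testing each pair within the complete graph, using a closed-form Savage–Dickey ratio (Dickey, 1971). On data simulated from a G-Wishart law, with $n$ comparable to $p$, their method ranked edges about as well as G-Wishart model averaging. Mulder (2026) makes a recent comparison of the same kind. This raises the question of whether the model average itself can be computed at a similar cost.

We show that it can, in a regime where most edges remain uncertain. We determine the normalising constant and the limiting spectrum of the G-Wishart law on a dense random graph. We then give an iteration that computes the model-averaged posterior of a given entry of $\Omega$ with asymptotically vanishing error. To our knowledge, none of these limits was known. The main difficulty is that the prior has neither independent entries nor orthogonal invariance. We prove that, for the statistics we need, the zeros of a random graph act like uniformly rotated linear constraints, and we solve the rotated model.

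Several ideas are borrowed.

- The iteration is of expectation-consistent or vector approximate message passing type (Opper and Winther, 2005; Rangan et al., 2019). Its matrix step is a nonlinear eigenvalue shrinkage, as in Ledoit and Péché (2011). Jekel (2022) studies limits of such conditional expectations for convex matrix models.
- We expand in graph matrices (Ahn et al., 2016), as Jones and Pesenti (2024) do for vector iterations. Dudeja et al. (2023) and Gorini et al. (2026) prove universality for vector iterations. Chen and El Alaoui (2026) give a free state evolution for a different matrix iteration.
- Optimality follows from an area argument (Méasson et al., 2008; Deshpande et al., 2017).

Bachschmid-Romano and Opper (2017) give replica predictions for the related inverse Ising problem.

Section 2 sets out the model. Section 3 states the results on normalising constants and Bayes factors. Section 4 applies them to edge selection, and Section 5 lists what remains open. Proofs are in the Appendix.

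## 2 Background

### 2.1 Notation

Let $N=p(p-1)/2$. For a symmetric matrix $X$, we write $\|X\|$ for the operator norm, and
$$\|X\|_2^2=p^{-1}\operatorname{tr}X^2,\qquad |X|^2=(p/2)\operatorname{tr}X^2 .$$
Gradients and entropies refer to the Euclidean norm $|\cdot|$. Its standard normal vector is a Gaussian orthogonal ensemble (GOE) matrix.

The isometry $J$ sends $x=(x_{ij})_{i<j}$ to the symmetric matrix with zero diagonal and entries $x_{ij}/\sqrt p$. Thus $J^*X=(\sqrt pX_{ij})_{i<j}$.

Limits of random matrices are operators with a trace $\varphi$ and norm $\|\mathsf x\|_2^2=\varphi(\mathsf x^2)$. We refer to Anderson et al. (2010) for freeness. We write $h$ for entropy, KL for Kullback–Leibler divergence and $\bar F$ for the standard normal tail function.

### 2.2 The G-Wishart model

The law $W_G(b,D)$ has density
$$I_G(b,D)^{-1}\det(\Omega)^{(b-2)/2}\exp\{-\operatorname{tr}(D\Omega)/2\}$$
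on the positive definite matrices that vanish off the edges of $G$ and the diagonal. Let the edge indicators $B_{ij}$ be independent Bernoulli$(q)$ variables, with $0<q<1$ fixed. Our model is
$$\Omega\mid G\sim W_G(b,pI),\qquad y_1,\dots,y_n\mid\Omega\ \overset{\rm iid}{\sim}\ N_p(0,\Omega^{-1}).\tag{1}$$
Any other known diagonal scale matrix reduces to $pI$ by rescaling the variables. Let $Y$ have rows $y_i^T$, and put
$$\Sigma=\Omega^{-1},\qquad S=Y^TY/p,\qquad W=J^*\Omega .$$
The posterior probability of $G$ is proportional to
$$q^{|G|}(1-q)^{N-|G|}\,I_G(b+n,\,pI+Y^TY)\big/I_G(b,pI),$$
where $|G|$ is the number of edges.

### 2.3 Hyperparameters and limiting constants

We let $p\to\infty$ with $n/p\to\alpha>0$ and $b/p\to\beta$. The prior of Leday and Richardson is the complete-graph case, with $b=\delta-p+1$ in their notation. Their shrinkage weight tends to $\beta/(\alpha+\beta)$, so $\beta>0$ is the regime in which shrinkage does not vanish.

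Define $u\in(0,1)$ by
$$q=u-\frac{u^2(1-u)^2}{\beta+u}.\tag{2}$$
The right side increases from 0 to 1, since its derivative is $(1-y)^2+4uy$ with $y=u(1-u)/(\beta+u)$. Put
$$\kappa=\beta+q,\quad \gamma=\beta+u^2,\quad \vartheta^2=\frac u{\beta+u},\quad r=\gamma\vartheta,$$
$$\lambda_0=\frac{1-u}{r^2},\quad v_0=\frac{1-q}{\lambda_0},\quad s^2=\frac{v_0}{q}.$$
For $\beta>0$, let $x_\pm=\gamma(1\pm\vartheta)^2$ and
$$\nu(dx)=\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi r^2}\Big(1-u+\frac{u\gamma}{x}\Big)dx,\qquad x_-\le x\le x_+ .$$
This is a mixture, with weights $1-u$ and $u$, of the semicircle and Marchenko–Pastur laws on that interval. Its mean is $\kappa$ and its variance is $v_0$.

## 3 Bayes factors

### 3.1 Normalising constants

**Theorem 1.** *Let $b\ge3$ and $b/p\to\beta\in[0,\infty)$.*

*(i) In $L^1$,*
$$N^{-1}\Big\{\log I_G(b,I)-\tfrac12(pb+|G|)\log p\Big\}\to\Phi,$$
*where, with the term in $\beta^2$ read as zero at $\beta=0$,*
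$$\Phi=\frac q2\log(2\pi s^2)+\frac12\log\frac{1-u}{1-q}+\beta\log\gamma+\frac{\beta^2}2\log\Big(1+\frac u\beta\Big)-\beta-\frac{\beta u}2+\frac{u-q}2-\frac{3u^2}4 .$$

*(ii) If $\beta>0$, the spectral distribution of $\Omega$ converges to $\nu$ in probability.*

*(iii) If $\beta>0$, and $G\pm e$ denotes $G$ with a given pair $e$ added or removed, then*
$$\sqrt{2\pi ps^2}\;I_{G-e}(b,I)\big/I_{G+e}(b,I)\to1\quad\text{in probability.}$$

**Remark 1.** Part (i) includes the common choice $b=3$. For sparse graphs, Mohammadi et al. (2023) approximate the ratio in (iii) by
$$\Gamma\{(b+d)/2\}\big/\big[2\sqrt\pi\,\Gamma\{(b+d+1)/2\}\big],$$
where $d$ is the number of common neighbours of the pair. In the present regime this replaces $s^2$ by $\beta+q^2$. The two agree up to $O(1/\beta)$ for large $\beta$. However, $s^2\sim q/4$ as $\beta\downarrow0$ and then $q\downarrow0$, so the approximation can be wrong by an arbitrarily large factor.

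### 3.2 Two auxiliary experiments

From now on $\beta>0$, except in the proof of Theorem 1(i).

The *scalar experiment* has $\mathsf w=sB\mathsf g$ and observation $\mathsf h=t\mathsf w+\sqrt t\,\mathsf g'$. Here $B$ is Bernoulli$(q)$, and $\mathsf g,\mathsf g'$ are standard normal, all independent. The Savage–Dickey ratio in favour of $B=1$ is
$$\mathrm{BF}_t(\mathsf h)=(1+ts^2)^{-1/2}\exp\Big\{\frac{s^2\mathsf h^2}{2(1+ts^2)}\Big\}.\tag{3}$$
With $\tau=t+s^{-2}$ and $\pi_t=q\mathrm{BF}_t/(1-q+q\mathrm{BF}_t)$, the posterior of $\mathsf w$ is
$$P_t(\cdot\mid\mathsf h)=\{1-\pi_t(\mathsf h)\}\delta_0+\pi_t(\mathsf h)N(\mathsf h/\tau,1/\tau).$$
Let $\eta_t(\mathsf h)$ be its mean, a Lipschitz function, and let $m(t)$ be its expected variance.

The *matrix experiment* has three free operators: $\omega$ with law $\nu$, a standard semicircular $\mathsf z$, and a free Poisson $\mathsf c$ of rate $\alpha$. For $\ell\ge0$, set
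$$\mathsf r=\ell(\omega-\kappa)+\sqrt\ell\,\mathsf z,\qquad \mathsf a=\mathsf r-\omega^{-1/2}\mathsf c\,\omega^{-1/2}.$$
Let $f_{\alpha,\ell}(\mathsf a)$ be the $L^2$ projection of $\omega-\kappa$ on functions of $\mathsf a$. Let $v(\alpha,\ell)$ be its squared error. These objects do not depend on $p$. Polynomial regression on free moments gives them to any $L^2$ accuracy.

Define, for $0\le\epsilon<1$,
$$T_\alpha(\ell)=\frac1{v(\alpha,\ell)}-\frac1{v_0}-\ell,\qquad \Lambda_\epsilon(t)=\frac1{(1-\epsilon)m(t)}-\frac1{v_0}-t .$$
Values $\epsilon>0$ are needed only in the proofs.

**Proposition 1.** *The function $f_{\alpha,\ell}$ has a bounded Lipschitz version. The maps $T$ and $\Lambda$ are continuous, nonnegative and nondecreasing in both arguments, and*
$$\frac{\alpha+\beta}{\kappa^2}\le T_\alpha(\ell)+s^{-2}\le\frac{\alpha+\beta}{\beta^2}.$$
*In the coordinate $\log(t+s^{-2})$, the map $T_\alpha\circ\Lambda_\epsilon$ has Lipschitz constant at most $\varrho=3q/\{2(\beta+q)\}$.*

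### 3.3 The model-averaged Bayes factor

Start from $R_1=0$ and $\ell_1=0$. For $k\ge1$, compute
$$t_k=T_\alpha(\ell_k),\qquad H_k=J^*\Big\{\frac{f_{\alpha,\ell_k}(R_k-S)}{v(\alpha,\ell_k)}-R_k\Big\},$$
$$\ell_{k+1}=\Lambda_0(t_k),\qquad R_{k+1}=J\Big\{\frac{\eta_{t_k}(H_k)}{m(t_k)}-H_k\Big\}.\tag{4}$$
Here $f$ acts on eigenvalues and $\eta$ acts on entries, so each round costs one eigendecomposition. By Proposition 1, $t_k$ increases to a finite limit $t_*$.

Our main result is the following.

**Theorem 2.** *Consider model (1) with $\alpha,\beta>0$.*

*(i) For each $k$, $(B_{12},W_{12},H_{k,12})$ converges in law, with second moments, to $(B,\mathsf w,\mathsf h)$ of the scalar experiment at $t=t_k$.*

*(ii) If $q<2\beta$, then $t_*-t_k=O(\varrho^k)$ with $\varrho<1$, and*
$$\limsup_{p\to\infty}E\,\mathrm{KL}\big\{\Pr(W_{12}\in\cdot\mid Y)\,\big\|\,P_{t_k}(\cdot\mid H_{k,12})\big\}\le\frac{v_0}2(t_*-t_k).\tag{5}$$
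*In particular,*
$$\lim_{k\to\infty}\limsup_{p\to\infty}E\big|\Pr(B_{12}=1\mid Y)-\pi_{t_k}(H_{k,12})\big|=0 .$$

By symmetry, the last display also controls the average error over all pairs. Thus (3), evaluated at $H_{k,ij}$, is asymptotically the Bayes factor obtained by averaging over all graphs.

**Remark 2.** The condition $q<2\beta$ says that $b$ exceeds half the mean degree. It is used only to make the fixed point unique. For any $\beta>0$, inequality (5) holds if $T_{\alpha'}\circ\Lambda_\epsilon$ has a unique fixed point for all $\alpha'\le\alpha$ and $\epsilon\in[0,1)$.

## 4 Graph structure recovery

By Theorem 2(i), the quantities $2\bar F(|H_{k,ij}|/\sqrt{t_k})$ are asymptotically uniform on the non-edges. This calibration is under the prior predictive law (1).

For a selection rule, let FPR and TPR be the probabilities of selecting a uniformly chosen pair, given that it is a non-edge or an edge respectively.

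**Corollary 1.** *Let $q<2\beta$ and $z>0$.*

*(i) The rule $|H_{k,ij}|>z\sqrt{t_k}$ has $\mathrm{FPR}\to2\bar F(z)$ and $\mathrm{TPR}\to2\bar F(z/\sqrt{1+t_ks^2})$.*

*(ii) Every rule with $\limsup\mathrm{FPR}\le2\bar F(z)$ has $\limsup\mathrm{TPR}\le2\bar F(z/\sqrt{1+t_*s^2})$.*

*(iii) Thresholding the absolute partial correlations computed from $I+S$ gives the curve in (i), with $t_k$ replaced by some $t_{\rm LR}\le t_1$.*

The best area under the limiting curve is therefore $(2/\pi)\arctan\sqrt{1+t_*s^2}$. The ranking in (iii) is the one given by the scaled Bayes factor of Leday and Richardson with scale matrix $pI$. The first round of (4) is already at least as powerful as that ranking, and later rounds attain the optimum.

## 5 Future work

Theorem 2 assumes that the data follow the prior, and its second part is unconditional only for $q<2\beta$. We have not determined the posterior for fixed $b$, where the spectrum of $\Omega$ reaches zero. Covariance graphs are also open, because their likelihood is not log-concave in the constrained entries. Finally, we give no rate in $p$, and the accuracy of (4) at moderate dimensions remains to be studied.

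## References

Ahn, K., Medarametla, D. and Potechin, A. (2016). Graph matrices: norm bounds and applications. arXiv:1604.03423.

Anderson, G., Guionnet, A. and Zeitouni, O. (2010). *An Introduction to Random Matrices*. Cambridge University Press.

Atay-Kayis, A. and Massam, H. (2005). *Biometrika* 92, 317–335.

Bachschmid-Romano, L. and Opper, M. (2017). A statistical physics approach to learning curves for the inverse Ising problem. arXiv:1705.05403.

Bolthausen, E. (2014). *Comm. Math. Phys.* 325, 333–366.

Brascamp, H. and Lieb, E. (1976). *J. Funct. Anal.* 22, 366–389.

Chen, A. Y. and El Alaoui, A. (2026). Free-probabilistic state evolution and random matrix discrepancy. arXiv:2609.11836.

Cule, M. and Samworth, R. (2010). *Electron. J. Stat.* 4, 254–270.

Dalalyan, A. and Karagulyan, A. (2019). *Stochastic Process. Appl.* 129, 5278–5311.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). *Inf. Inference* 6, 125–170.

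Dickey, J. (1971). *Ann. Math. Statist.* 42, 204–223.

Dudeja, R., Lu, Y. and Sen, S. (2023). *Ann. Probab.* 51, 1616–1683.

Gorini, N., Jones, C., Kunisky, D. and Pesenti, L. (2026). Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729.

Guo, D., Shamai, S. and Verdú, S. (2005). *IEEE Trans. Inform. Theory* 51, 1261–1282.

Jekel, D. (2022). Conditional expectation, entropy, and transport for convex Gibbs laws in free probability. *Int. Math. Res. Not.*

Jones, C. and Pesenti, L. (2024). Fourier analysis of iterative algorithms. arXiv:2404.07881.

Leday, G. and Richardson, S. (2018). Fast Bayesian inference in large Gaussian graphical models. arXiv:1803.08155.

Ledoit, O. and Péché, S. (2011). *Probab. Theory Related Fields* 151, 233–264.

Lee, K. and Cao, X. (2021). Bayesian inference for high-dimensional decomposable graphs. *Electron. J. Stat.* 15.

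Méasson, C., Montanari, A. and Urbanke, R. (2008). *IEEE Trans. Inform. Theory* 54, 5277–5307.

Mohammadi, A. and Wit, E. (2015). *Bayesian Anal.* 10, 109–138.

Mohammadi, R., Massam, H. and Letac, G. (2023). *J. Amer. Statist. Assoc.* 118, 1345–1358.

Mulder, J. (2026). Comment on Vogels et al.: an updated performance check using BGGM. arXiv:2609.31969.

Opper, M. and Winther, O. (2005). *J. Mach. Learn. Res.* 6, 2177–2204.

Otto, F. and Villani, C. (2000). *J. Funct. Anal.* 173, 361–400.

Rangan, S., Schniter, P. and Fletcher, A. (2019). *IEEE Trans. Inform. Theory* 65, 6664–6684.

Roverato, A. (2002). *Scand. J. Statist.* 29, 391–411.

Uhler, C., Lenkoski, A. and Richards, D. (2018). *Ann. Statist.* 46, 90–118.

Vogels, L., Mohammadi, R., Schoonhoven, M., Yildirim, S. and Birbil, I. (2026). Multiple jump MCMC. arXiv:2603.22573.

Wong, C., Moffa, G. and Kuipers, J. (2024). A new way to evaluate G-Wishart normalising constants via Fourier analysis. arXiv:2404.06803.

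## Appendix A Proofs

### A.1 Standard facts and spectral bounds

Let $\mu\propto e^{-U}$ be a density on $\mathbb R^d$, with $U$ strictly convex. The densities below vanish to high order at the boundary of their support, so integration by parts is valid.

**(F1)** We have $(E\nabla^2U)^{-1}\preceq\operatorname{Cov}\mu\preceq E(\nabla^2U)^{-1}$ (Cramér–Rao; Brascamp and Lieb, 1976). By Stam's inequality, $h(\mu)$ is at least the entropy of the normal law with covariance $(E\nabla^2U)^{-1}$.

**(F2)** Suppose $\nabla^2U\succeq c>0$, and let $\mathcal I=E_{\mu'}|\nabla\log(\mu'/\mu)|^2$. Then $\mathrm{KL}(\mu'\|\mu)\le\mathcal I/(2c)$ and $\mathcal W_2^2(\mu',\mu)\le\mathcal I/c^2$, where $\mathcal W_2$ is Wasserstein distance (Otto and Villani, 2000).

**(F3)** Suppose also $\nabla^2U\preceq c'$ and $\delta\le2/(c+c')$. The chain $x\mapsto x-\delta\nabla U(x)+\sqrt{2\delta}Z$ has, after $j$ steps, $\mathcal W_2$ distance from $\mu$ at most $(1-c\delta)^j$ times the initial distance, plus $2(c'/c)\sqrt{\delta d}$ (Dalalyan and Karagulyan, 2019).

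**(F4)** Suppose $\ell X+\sqrt\ell Z$ is among the observations, and $V$ is the posterior covariance of $X$. The conditional entropy of $X$ has derivative $-\frac12E\operatorname{tr}V$ in $\ell$ (Guo et al., 2005). Also $\partial_\ell E\operatorname{tr}V=-E\operatorname{tr}V^2$.

**(F5)** For a law $\mu$ on the line, put
$$h_\mu=\tfrac12\log(2\pi e)+\tfrac14+\iint\log|x-y|\,d\mu\,d\mu .$$
Consider the matrix density proportional to $\exp\{-(p/2)\operatorname{tr}U(X)\}$, with $U$ convex and confining. Its spectral distribution converges to the unique maximiser of $h_\mu-\int U\,d\mu$. The logarithm of its normalising constant, divided by $N$, converges to the maximum. The maximiser is characterised by $2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\mu(y)=U'(x)$ on its supporting interval (Anderson et al., 2010).

Put $b'=(b-2)/2$. We compare (1) with the orthogonally invariant prior
$$\Pi(\Omega)\propto\det(\Omega)^{b'}\exp\Big\{-\frac p2\operatorname{tr}\Omega-\frac{\lambda_0}2|\Omega-\kappa I|^2\Big\},\qquad\Omega\succ0 .$$
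Adding the Hilbert transforms of the two components of $\nu$ gives
$$2\,\mathrm{p.v.}\!\int\frac{d\nu(y)}{x-y}=\lambda_0\{x-\gamma(1+\vartheta^2)\}+\frac{\beta+u}\gamma-\frac\beta x=1-\frac\beta x+\lambda_0(x-\kappa).$$
By (F5), the limiting spectrum under $\Pi$ is $\nu$. Integrating this identity against $\nu$ gives $\varphi(\omega^{-1})=1/\beta$.

**Lemma 1.** *There are constants $0<c_1<x_-<x_+<c_2$ with the following property. For large $p$ and every $G$, the spectrum of $\Omega\sim W_G(b,pI)$ lies in $[c_1,c_2]$ with probability at least $1-e^{-p}$. Each moment of $\|\Omega\|$ and $\|\Sigma\|$ is bounded as $p\to\infty$. The same holds under $\Pi$.*

*Proof.* Let $\mathcal V$ be the space of matrices supported on $G$ and the diagonal. Let $K(M)$ be the integral of the Wishart kernel over $M+\mathcal V$. By Prékopa's theorem, $K$ is log-concave. It is invariant under conjugation by diagonal sign matrices, and the average of these conjugates of $M$ lies in $\mathcal V$. Hence $K(M)\le K(0)$. Taking $M=yy^T$ for a unit vector $y$ gives
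$$E(1+y^T\Sigma y)^{b'}\le e^{p/2}.$$

Next let $\psi(t)=\log Ee^{t\,y^T\Omega y}$. Under each exponential tilt, (F1) gives $\operatorname{Var}(y^T\Omega y)\le E(y^T\Omega y)^2/b'$. So $\psi''\le\psi'^2/(b'-1)$.

Rescaling the variables shows that $p\Omega_{ii}\sim\chi^2_{b+\deg i}$, and $E\Omega$ is diagonal by sign symmetry. Therefore $\psi'(0)\le\bar m:=(b+p)/p$. Solving the differential inequality gives $\psi\{(b'-1)/(2\bar m)\}\le b'$.

Markov's inequality and a $1/4$-net of $9^p$ unit vectors now give both operator norm bounds.

Under $\Pi$, strong log-concavity makes $y^T\Omega y$ sub-Gaussian, with bounded mean and variance proxy $2/(\lambda_0p)$. The shift by $yy^T$ and the Cauchy–Schwarz inequality give $E(1+y^T\Sigma y)^{b'/2}\le e^{O(p)}$. The same net argument applies. ∎

### A.2 The auxiliary experiments

At finite $p$, draw $\Omega\sim\Pi$. Observe $Y$ and $R=\ell(\Omega-\kappa I)+\sqrt\ell Z$, with $Z$ an independent GOE matrix. By asymptotic freeness, $(\Omega,R,R-S)$ converges to $(\omega,\mathsf r,\mathsf a)$.

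Put $A=R-S$ and $\lambda=\lambda_0+\ell$. The posterior density is proportional to
$$\det(\Omega)^{b'+n/2}\exp\Big[\frac p2\operatorname{tr}\{(A-I)\Omega\}-\frac\lambda2|\Omega-\kappa I|^2\Big].\tag{6}$$
Its negative log-Hessian is $\lambda+Q$, where $Q[U]=p^{-1}(b+n-2)\Sigma U\Sigma$. Write $\langle\cdot\rangle$ for posterior expectation and $V$ for the posterior covariance operator.

**Lemma 2.** *(a) The function $f=f_{\alpha,\ell}$ can be taken bounded and Lipschitz, and $E\|\langle\Omega\rangle-\kappa I-f(A)\|_2^2\to0$. The error $\omega-\kappa-f(\mathsf a)$ is orthogonal to $\mathsf r$.*

*(b) The projection of $\omega^{-1}$ on functions of $\mathsf a$ is $g(\mathsf a)$, with $g$ Lipschitz and valued in $[1/x_+,1/x_-]$. Both $v$ and $L=\varphi\{\log g(\mathsf a)+\log\omega\}$ are continuous in $(\alpha,\ell)$.*

*(c) $N^{-1}h(\Omega\mid Y,R)$ converges to a function $\mathcal H(\alpha,\ell)$ satisfying*
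$$\mathcal H(0,0)=h_\nu,\qquad\partial_\ell\mathcal H=-v/2,\qquad\partial_\alpha\mathcal H=-L .$$
*Moreover $\mathcal H(\alpha,\ell)+\frac12\log\{\ell/(2\pi e)\}\to0$ as $\ell\to\infty$.*

*Proof.* (a) The map $A\mapsto\langle\Omega\rangle$ is orthogonally equivariant. Its derivative is $V\preceq1/\lambda$. Equivariance gives $\langle\Omega\rangle-\kappa I=f_A(A)$ for a scalar function $f_A$. Exchanging two eigenvectors of $A$ shows that $f_A$ is $1/\lambda$-Lipschitz.

By Lemma 1, with probability tending to one, $f_A$ lies in a fixed class of uniformly bounded $1/\lambda$-Lipschitz functions. This class is compact under locally uniform convergence. Hence, uniformly over $\psi$ in the class,
$$\|\Omega-\kappa I-\psi(A)\|_2\to\|\omega-\kappa-\psi(\mathsf a)\|_2\quad\text{in probability.}$$
Let $f$ minimise the right side. Then $f(A)$ asymptotically attains the Bayes risk, so Pythagoras' identity gives the stated convergence. The error is therefore asymptotically orthogonal to every polynomial in $R$ and $S$. This identifies $f$ as the projection.

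(b) The score of (6) has mean zero, so
$$p^{-1}(b+n-2)\langle\Sigma\rangle=I+\lambda(\langle\Omega\rangle-\kappa I)-A .$$
Thus $g(x)=\{1+\lambda f(x)-x\}/(\alpha+\beta)$ on the spectrum of $\mathsf a$. We clip it elsewhere.

Both $v$ and $L$ are minima over uniformly Lipschitz functions $\psi$. The criterion for $L$ is $\varphi\{\omega^{-1}\psi(\mathsf a)^{-1}+\log\psi(\mathsf a)+\log\omega\}-1$. Realise $\mathsf c$ as an increasing function of a fixed semicircular operator. Then $\mathsf a$ is $L^2$-continuous in $(\alpha,\ell)$, which gives continuity.

(c) The value at the origin follows from (F5), and the derivative in $\ell$ from (F4). The limit as $\ell\to\infty$ follows from (F1) and the Gaussian upper bound on entropy.

For the derivative in $\alpha$, let $\mu$ be the predictive density of $y_n$ given $R,y_1,\dots,y_{n-1}$. Let $\hat\Sigma$ be its covariance. The entropy of $\Omega$ decreases on observing $y_n$ by
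$$\tfrac12E\log\det(\hat\Sigma\Omega)-E\,\mathrm{KL}\{\mu\|N(0,\hat\Sigma)\}.$$
This decrease is $O(p)$, and its first term is $pL/2+o(p)$. It remains to show that the second term is $o(p)$.

We have $-\nabla\log\mu(y_n)=\langle\Omega\rangle y_n$, where the posterior uses all $n$ observations. Approximate $\kappa+f$ by a polynomial $P$, and put $\Delta=\langle\Omega\rangle-P(A)$. By exchangeability,
$$E\,y_n^T\Delta^2y_n=(p/n)E\operatorname{tr}(\Delta^2S).$$
By (a), Lemma 1 and Hölder's inequality, this is an arbitrarily small multiple of $p$.

Write $A=A'-y_ny_n^T/p$. Then $P(A)y_n$ is a combination of the vectors $A'^jy_n$. Its coefficients are polynomials in the forms $y_n^TA'^jy_n/p$, which converge to constants in every $L^m$. So the score of $\mu$ is within an arbitrarily small multiple of $p$, in mean square, of a linear function of $y_n$ determined by the past.

The best linear approximation to that score is $-\hat\Sigma^{-1}y_n$. Now (F2) and Lemma 1 show that the divergence is $o(p)$. ∎

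*Proof of Proposition 1.* By (F1) and operator concavity of $U\mapsto U(1+\lambda U)^{-1}$,
$$\langle Q^{-1}\rangle^{-1}\preceq V^{-1}-\lambda\preceq\langle Q\rangle .$$
Let $\theta$ be a uniformly chosen eigenvalue of $V^{-1}-\lambda$, averaged over the data. The eigenvalues of $Q$ are products of two eigenvalues of $\Sigma$, multiplied by $(b+n-2)/p$. Therefore, uniformly in $\ell$,
$$E\theta\le(\alpha+\beta)/\beta^2+o(1),\qquad E\theta^{-1}\le\kappa^2/(\alpha+\beta)+o(1).$$

Put $v_p=E(\lambda+\theta)^{-1}$, which tends to $v$, and put $\tau=1/v_p-\lambda$. Then $\tau\to T_\alpha(\ell)+s^{-2}$. Jensen's inequality gives $1/E\theta^{-1}\le\tau\le E\theta$, which proves the stated bounds.

Let $D=\theta/(\lambda+\theta)$ and $x=ED$. By (F4),
$$\frac{d\log\tau}{d\log\lambda}=\frac{\operatorname{Var}D}{x(1-x)}=1-\frac{ED(1-D)}{x(1-x)}.$$
Cauchy–Schwarz gives
$$x^2\le ED(1-D)\,E\theta/\lambda,\qquad(1-x)^2\le ED(1-D)\,\lambda E\theta^{-1}.$$
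Multiplying these, we get $0\le d\log\tau/d\log\lambda\le q/\kappa+o(1)$. More observations reduce $v$, so $T$ is also nondecreasing in $\alpha$. Finally $T_0(0)=0$.

For the scalar experiment, comparison with the best linear estimator gives $\Lambda_\epsilon\ge0$. By (F4), $-m'\ge m^2$, so $\Lambda_\epsilon$ is nondecreasing. Now put $\tau=t+s^{-2}$. Direct calculation gives
$$\tau m(t)=q+(1-q)a,\qquad a=(t/\tau)E\{\mathsf g^2\pi_t(\sqrt t\,\mathsf g)\}.$$
The logit of $\pi_t(\sqrt t\,\mathsf g)$ is a constant plus $-\frac12\log\tau+t\mathsf g^2/(2\tau)$, and $t/\tau$ increases with $\tau$. Hence
$$\frac{da}{d\log\tau}\ge-\frac t{2\tau}E\{\mathsf g^2\pi_t(1-\pi_t)\}\ge-\frac12a(1-a).$$
The last step is Jensen's inequality under the weight $\mathsf g^2$.

With $x=(1-\epsilon)\tau m(t)$, we have $\lambda:=\lambda_0+\Lambda_\epsilon(t)=\tau(1-x)/x$. Therefore
$$\frac{d\log\lambda}{d\log\tau}\le1+\frac12\cdot\frac a{q+(1-q)a}\cdot\frac{(1-q)(1-a)}{1-x}\le\frac32 .$$
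The product of the two slope bounds is $\varrho$. ∎

### A.3 Graph matrices

Attach independent identically distributed labels $\xi_e$ to the pairs $e$. Choose an orthonormal basis $1,\chi_1,\chi_2,\dots$ of bounded functions of a label.

A *diagram* $\Theta$ is a finite simple graph with edge colours $c(e)\ge1$ and two distinct ordered terminals. We require every vertex to lie on a self-avoiding path between the terminals. If $\Theta$ has $\iota$ inner vertices, put, for $i\ne j$,
$$F_\Theta(i,j)=p^{-\iota/2}\sum_\phi\prod_{e\in\Theta}\chi_{c(e)}(\xi_{\phi(e)}).$$
The sum is over injections of the vertices into $\{1,\dots,p\}$ that send the terminals to $(i,j)$. Let $M_\Theta$ have entries $F_\Theta(i,j)/\sqrt p$ and zero diagonal.

Orthonormality shows that $EF_\Theta(1,2)F_\Delta(1,2)$ tends to the number $\langle\Theta,\Delta\rangle$ of isomorphisms preserving colours and terminals.

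A diagram is *prime* if no inner vertex separates its terminals, and *composite* otherwise. Every diagram is uniquely a series composition $\Delta_1\cdots\Delta_k$ of primes, and the inner product factorises accordingly. Add an empty word, with $M_\emptyset=I$. The completed span is then the full Fock space
$$\mathcal F=\mathbb R\oplus\mathcal F_1\oplus\mathcal F_{\ge2}$$
over the span $\mathcal F_1$ of the primes.

We write $\Theta^T$ for reversal and $\parallel$ for parallel composition. A composite diagram has connected interior and no edge between its terminals. A parallel composition of two or more diagrams is prime.

**Lemma 3.** *(a) All moments of $F_\Theta(1,2)$, and all $p^{-1}E\operatorname{tr}(M_\Theta M_\Theta^T)^m$, are bounded.*

*(b) For primes $\Theta,\Delta_1,\dots,\Delta_k$,*
$$M_\Theta M_{\Delta_1\cdots\Delta_k}=M_{\Theta\Delta_1\cdots\Delta_k}+\langle\Theta^T,\Delta_1\rangle M_{\Delta_2\cdots\Delta_k}+o(1).$$

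*(c) For composite $\Theta,\Delta_1,\dots,\Delta_k$, with the empty parallel composition read as the constant 1,*
$$F_\Theta F_{\parallel_j\Delta_j}=F_{\Theta\parallel(\parallel_j\Delta_j)}+\sum_l\langle\Theta,\Delta_l\rangle F_{\parallel_{j\ne l}\Delta_j}+o(1).$$

*The errors vanish in every moment, with normalised Schatten norms in (b).*

*Proof.* (a) In a nonzero term of $EF_\Theta^{2m}$, every inner index occurs at least twice. So there are at most $m\iota$ distinct indices.

For the trace, colour $\{1,\dots,p\}$ at random by the vertices of $\Theta$. Then $M_\Theta$ is a constant times the average of its colour-respecting part, so it suffices to bound that part. Fix a terminal path of length $l$. Its $2m$ copies form a closed walk using each edge at least twice, and this walk visits at most $ml+1$ indices. Each of the other $\iota-l+1$ vertices takes at most $m$ values. There are thus $O(p^{m(\iota+1)+1})$ terms, and the normalisation is $p^{-m(\iota+1)}$.

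For (b) and (c), split the product according to which vertices of the two factors coincide. On each doubled edge, write $\chi_c\chi_{c'}$ as $1_{c=c'}$ plus a centred function. Consider a resulting term in which $d$ summation indices have been lost through coincidences and $d'$ summed vertices are isolated. Centred edges must be paired in its second moment, so its $L^2$ norm is $O(p^{(d'-d)/2})$ on the scale of $F$.

In (c), only merged vertices can be isolated, so $d'\le d$. Equality requires the merged vertices to form a union of interior components in both factors. This gives exactly the displayed terms.

In (b), consider entry $(i,j)$, and let $o$ be the junction of the two factors. Let $\mathcal S$ be the set of isolated summed vertices. Let $\mathcal T$ consist of the other vertices common to both factors. The contribution to the matrix entry has order $p^{-|\mathcal T|/2}$ if $i\ne j$, and order $p^{(1-|\mathcal T|)/2}$ if $i=j$. So terms with $|\mathcal T|\ge2$ are negligible.

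All edges at a vertex of $\mathcal S$ are doubled, so its neighbours lie in $\mathcal S\cup\mathcal T$. Hence $\mathcal T$ meets every path from $o$ to $i$ in $\Theta$. Since $\Theta$ is prime, only two cases remain.

- $\mathcal T=\{o\}$. Every inner vertex of $\Theta$ has a path to $i$ avoiding $o$, so $\mathcal S$ is empty. This gives the first term.
- $\mathcal T=\{i\}$. Every inner vertex of $\Theta$ has a path to $o$ avoiding $i$. So all of $\Theta$ is folded, with matching colours, onto the first prime factor $\Delta_1$. This gives the second term.

Interpolation with (a) upgrades $L^2$ errors to all moments. ∎

### A.4 State evolution

A *program* uses labels consisting of finitely many Bernoulli and standard normal variables, together with an isometry $J$ from vectors to matrices. It produces finitely many pairs $(x_j,X_j)$ by two kinds of steps.

- An *entry step* applies a function of the label and the earlier $x_i$ coordinatewise, and sets $X_j=Jx_j$. The function is Lipschitz and jointly odd in the $x_i$ and the normal labels.
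- A *matrix step* builds an expression in $I$ and the earlier $X_i$. It may use linear combinations, Lipschitz functional calculus, and products $PP'P$ of factors bounded in operator norm. Then $X_j$ is the traceless part of the expression, and $x_j=J^*X_j$.

Both kinds of steps are Lipschitz in $\|\cdot\|_2$.

The first step outputs a normal label $z$. Matrix steps may also use $\phi(Jz)$, where $\phi$ is the increasing map from the semicircle law to the law of $\mathsf c$. This adds no difficulty, since $\phi$ is bounded, almost everywhere continuous, and an $L^2$ limit of Lipschitz functions.

The *limit* of a program consists of random variables $\mathsf x_j$ and operators $\mathsf X_j$ with the same Gram matrix. At an entry step, compute $\mathsf x_j$ and write
$$\mathsf x_j=\sum_{i<j}c_i\mathsf x_i+\mathsf y,$$
with the *residual* $\mathsf y$ orthogonal to the earlier outputs. Then set $\mathsf X_j=\sum_ic_i\mathsf X_i+\|\mathsf y\|_2\mathsf s_j$, with $\mathsf s_j$ a new free standard semicircular operator. A matrix step is the mirror image, with a new independent standard normal variable $\mathsf g_j$.

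The *seeded limit* starts in addition from
$$(\mathsf x_0,\mathsf X_0)=(sB\mathsf g_0,\ \omega-\kappa).$$
By oddness, all $\mathsf x_j$ are centred. If a program never uses the seed, its outputs are orthogonal to the seed, by independence and freeness. Its seeded and unseeded limits then coincide.

We also need a *rotated model*. Let $d=N+p-1$ be the dimension of the space of traceless symmetric matrices.

1. Draw $B\in\{0,1\}^d$ with independent Bernoulli$(q)$ entries, and independently draw $\Omega\sim\Pi$. Let $X_0$ be the traceless part of $\Omega$.
2. Draw $x_0$ uniformly from the sphere of radius $|X_0|$ in the coordinates where $B=1$.
3. Draw $J$ uniformly from the isometries of $\mathbb R^d$ onto the traceless matrices that satisfy $Jx_0=X_0$.

The other labels are independent of these variables.

We say that a program *converges* if two conditions hold. The law of its labels and outputs at a random coordinate converges to that of the limit. The normalised traces of all matrix-step expressions converge in probability.

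**Lemma 4.** *(a) With the isometry $J$ of Section 2.1, a program converges to its unseeded limit, including second moments. Also $E\|X_j-Jx_j\|_2^2\to0$.*

*(b) In the rotated model, a program that may use $(x_0,X_0)$ converges to its seeded limit.*

*Proof.* (a) Say that $X$ is represented by $\zeta\in\mathcal F$ if $\limsup_pE\|X-M_{\zeta'}\|_2^2\to0$ as finite combinations $\zeta'$ tend to $\zeta$. Representation preserves limiting inner products. It also makes the diagonal of $X$ asymptotically constant.

We show by induction that entry residuals are represented in $\mathcal F_1$, and matrix residuals in $\mathcal F_{\ge2}$.By Lemma 3(b), a reversal-symmetric element of $\mathcal F_1$ acts on $\mathcal F$ as the sum of its creation and annihilation operators. Orthonormal elements therefore give free standard semicircular operators.

A matrix step is asymptotically a Lipschitz expression in the earlier entry residuals. Replace these by finite combinations of diagrams. Then approximate the expression by a polynomial, using Weierstrass' theorem, Lemma 3(a) and Hölder's inequality. It follows that the output is represented by the same expression in the semicircular operators, applied to the empty word. Its $\mathcal F_1$ component lies in the span of the earlier entry residuals. Hence its residual lies in $\mathcal F_{\ge2}$.

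Lemma 3(c) is the recursion for Hermite polynomials. So the $(1,2)$ entries of orthonormal finite combinations of composite diagrams converge, in all moments, to independent standard normal variables. They are independent of $\xi_{12}$.

An entry step is asymptotically a Lipschitz function of the label and these variables. Expand it in products of a label basis function and Hermite polynomials, and truncate the expansion in $L^2$. A Hermite polynomial corresponds to a parallel composition. A factor $\chi_c$ adds an edge between the terminals. Every term is therefore prime, except the constant term and the terms that are linear in the matrix residuals and carry no label factor. The constant term is zero, and those linear terms are removed when the residual is taken. This completes the induction, and gives the limit recursion.

(b) We use the conditioning argument of Bolthausen (2014) and Rangan et al. (2019). A step with zero limiting residual can be replaced by its projection, at a cost of $o_P(1)$ in later steps. So we may assume that the limiting Gram matrices are nonsingular.

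Given the labels and the past, $J$ is uniform subject to $Jx_i=X_i$ for $i<j$. The image of a new entry residual is thus uniform on a sphere in a subspace of bounded codimension. After normalisation, it is within $o_P(1)$ of a GOE matrix independent of the past. In the same way, the preimage of a matrix residual is within $o_P(1)$ of an independent normal vector.

By induction, $x_j$ and $X_j$ are within $o_P(1)$ of the expressions defining $\mathsf x_j$ and $\mathsf X_j$, evaluated at these inputs. The law of large numbers and asymptotic freeness give convergence of the inner products, which closes the induction. ∎

### A.5 Transfer to the G-Wishart law

**Lemma 5.** *In model (1), a program that may use $(x_0,X_0)=(W,\Omega-\kappa I)$ converges to its seeded limit, including second moments. The diagonals of the $X_j$ are negligible.*

*Proof.* Choose a $C^2$ function $U$ equal to $x-\beta\log x$ on $[c_1,c_2]$, with $U''$ bounded above and away from zero. For a subspace $\mathcal V$ containing $I$, let $\mu_{\mathcal V}$ have density proportional to $\exp\{-(p/2)\operatorname{tr}U(X)\}$ on $\mathcal V$.

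*Step 1: the true model.* Let $\mathcal V$ be the matrices supported on $G$ and the diagonal. By Lemma 1, the scores of $W_G(b,pI)$ and $\mu_{\mathcal V}$ differ by $o(p^2)$ in mean square. By (F2), the two laws can be coupled, given $G$, at mean square $\|\cdot\|_2$ distance $o(1)$.

*Step 2: the rotated model.* Let $\mathcal V$ be spanned by $I$ and the image under $J$ of the $d_1$ coordinates where $B=1$. For a uniform isometry, Lebesgue measure on those coordinates is carried to a density proportional to $|X_0|^{d_1-d}$. Hence, given $(J,B)$, the density of $\Omega$ on $\mathcal V$ is proportional to $\Pi(\Omega)|X_0|^{d-d_1}$. Its score is the projection on $\mathcal V$ of
$$\frac{b-2}p\Sigma-I-\lambda_0(\Omega-\kappa I)+\frac{d-d_1}{|X_0|^2}X_0 .$$
We have $p^{-1}\operatorname{tr}\Omega\to\kappa$ and
$$\frac{d-d_1}{|X_0|^2}\to\frac{1-q}{v_0}=\lambda_0 .$$
So the last two terms cancel asymptotically.

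The cancellation holds in mean square. Indeed, integration by parts against $X_0/|X_0|^m$ under $\Pi$ gives
$$(E|X_0|^{-m})^{1/m}\le\frac{(E|\nabla\log\Pi|^m)^{1/m}}{d-m}=O(1/p).$$
By (F2), the conditional law of $\Omega$ is again at distance $o(1)$ from $\mu_{\mathcal V}$.

*Step 3: one sampler serves both models.* Run the chain (F3) for $\mu_{\mathcal V}$ from $\kappa I$:
$$X\mapsto X-\delta P_{\mathcal V}U'(X)+\sqrt{2\delta}\,P_{\mathcal V}Z .$$
For each $\varepsilon>0$, a fixed $\delta$ and a fixed number of steps give $\|\cdot\|_2$ error at most $\varepsilon$, uniformly in $p$ and $\mathcal V$.

In both models, $P_{\mathcal V}X$ equals $J(B\circ J^*X)$ plus one further term. That term is the diagonal of $X$ in the true model, and $p^{-1}\operatorname{tr}(X)I$ in the rotated model. By induction and Lemma 4, it can be replaced by the same deterministic multiple of $I$ in both. Thus, up to negligible errors, the two chains are the same program, and this program does not use the seed.

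Feed its output to the given program in place of $\Omega$. By Lemma 4, the combined program has the same limit in both models. By Steps 1 and 2 and the Lipschitz property, its outputs are within $O(\varepsilon)$ of those of the given program in each model. In the rotated model, the given program converges to its seeded limit. Letting $\varepsilon\to0$ proves the same in the true model. The remaining claims pass through the $L^2$ approximation from Lemma 4(a). ∎

### A.6 Proof of Theorem 1

Part (ii) is immediate from Lemma 5. That lemma also shows that $W_{12}$, given $B_{12}=1$, tends to $N(0,s^2)$.

*Part (iii).* Take two conditionally independent draws $W,W'$ given $G$. Approximate them by two runs of the sampler with independent noise. Given $B$, every entry step of this program is linear. So the limit of $(W_{12},W'_{12})$ given $B_{12}=1$ is jointly normal. Its covariance is zero by sign symmetry.

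Hence, for bounded continuous $\psi$, the variance of $E\{\psi(W_{12})\mid G\}$ given $B_{12}=1$ tends to zero. The conditional law of $W_{12}$ given such a $G$ therefore tends to $N(0,s^2)$ in probability.

This law is log-concave, so its density at zero also converges (Cule and Samworth, 2010). Finally, $I_{G-e}(b,I)/I_{G+e}(b,I)$ is the density at zero of $p\Omega_e=\sqrt pW_e$ on the graph $G+e$.

*Part (i).* First let $\beta>0$. Put $\mathcal L=\int\log x\,d\nu$ and
$$h_*=h_\nu-\tfrac12\log(2\pi ev_0)+\tfrac q2\log(2\pi es^2),\qquad\tilde\Phi=h_*+\beta\mathcal L-\kappa .$$

We first check that $\tilde\Phi=\Phi$. Write $x=\gamma|1+\vartheta e^{i\theta}|^2$. The coefficients $\mu_j=\int2\cos(j\theta)\,d\nu$ are
$$\mu_1=-u\vartheta,\qquad\mu_j=-\beta(-\vartheta)^j-(1-u)1_{j=2}\quad(j\ge2).$$
The Fourier expansions of the logarithm give
$$\mathcal L=\log\gamma-\sum_j\frac{(-\vartheta)^j\mu_j}j,\qquad\iint\log|x-y|\,d\nu\,d\nu=\log r-\sum_j\frac{\mu_j^2}{2j}.$$
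Summing the series,
$$\mathcal L=\log\gamma+\beta\log\Big(1+\frac u\beta\Big)-u+\frac{u(1-u)}{2(\beta+u)},$$
$$h_\nu-\frac12\log(2\pi ev_0)=\frac12\log\frac{1-u}{1-q}-\frac{\beta^2}2\log\Big(1+\frac u\beta\Big)+\frac{\beta u}2-\frac{u^2}4+\frac{u^2(1-u)}{2(\beta+u)}.\tag{7}$$
Substitution gives $\tilde\Phi=\Phi$.

Next, let $\mathcal G(\beta,\lambda,k)$ be the maximum in (F5) for the potential $x-\beta\log x+\lambda(x-k)^2/2$. Then $\Phi$ is the value of
$$\mathcal G(\beta,\lambda,k)+\frac q2\log\frac{2\pi}\tau+\frac12\log\frac{\lambda+\tau}{2\pi}$$
at $(\lambda,k,\tau)=(\lambda_0,\kappa,s^{-2})$. All three partial derivatives vanish there, because $\nu$ has mean $\kappa$ and variance $v_0=qs^2=(\lambda_0+s^{-2})^{-1}$. Therefore $\partial_\beta\Phi=\mathcal L$.

Let $\Phi_p$ be the left side in (i). Its derivative in $b/p$ is $(p-1)^{-1}E(\log\det\Omega\mid G)$. By (ii) and Lemma 1, this tends to $\mathcal L$ in $L^1$.

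A Schur complement shows that $p/\Sigma_{ii}\sim\chi_b^2$. Hadamard's inequalities give
$$\prod_i\Sigma_{ii}^{-1}\le\det\Omega\le\prod_i\Omega_{ii}.$$
So the derivative is $O\{1+|\log(b/p)|\}$ for all $b\ge3$. By dominated convergence, increments of $\Phi_p$ converge to those of $\Phi$, including increments from $\beta=0$.

It remains to match the two at large $\beta$. The entropy of $\Omega$ given the realised graph, divided by $N$, equals $\Phi_p-\beta\mathcal L+\kappa+o(1)$. The diagonal coordinates contribute $O(p\log p)$ to the two bounds that follow.

The Gaussian upper bound on this entropy is $\frac q2\log(2\pi es^2)+o(1)$. The expected Hessian in the coordinate $W_{ij}$ is $p^{-1}(b-2)E(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)$. Its average over the edges is at most $1/\beta+o(1)$. So (F1) and Hadamard's inequality give the lower bound $\frac q2\log(2\pi e\beta)+o(1)$.

As $\beta\to\infty$, we have $s^2/\beta\to1$, and (7) tends to zero. Both bounds then differ from $h_*$ by a vanishing amount. This proves (i), and also
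$$N^{-1}h(\Omega\mid G)\to h_*.\qquad∎\tag{8}$$

### A.7 Proof of Theorem 2

We analyse a slightly more general experiment, in which each $W_e$ is also revealed independently with probability $\epsilon$. In (4), replace $\eta$ by $W_e$ on revealed pairs, $m$ by $(1-\epsilon)m$, and $\Lambda_0$ by $\Lambda_\epsilon$.

*Step 1: the law of the iterates.* Write $S=\Sigma^{1/2}C\Sigma^{1/2}$, with $C$ an independent white Wishart matrix. Couple $C$ to a GOE matrix with the same eigenvectors and the same ordering of eigenvalues. Then $E\|C-\phi(Jz)\|_2^2\to0$. By Lemma 1, $\Sigma^{1/2}$ can be replaced by a bounded Lipschitz function of $\Omega$. So the iteration is a program, and by Lemma 5 we need only compute its seeded limit.

Let $\mathcal E$ and $\mathcal M$ be the spans of the entry and matrix residuals so far. On the matrix side, $\mathcal E$ is a semicircular family free from $\omega$. On the entry side, $\mathbb Rz\oplus\mathcal M$ is a Gaussian family. It is independent of $\mathsf x_0$ and of the Bernoulli labels.

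Suppose that the limit of $R_k$ is $\ell_k\mathsf X_0+\sqrt{\ell_k}\,\mathsf z$, where the second term lies in $\mathcal E$ and is orthogonal to $z$. This holds for $k=1$. We are then in the matrix experiment.

Drop the index $k$, and put $\mathsf e=\mathsf X_0-f(\mathsf a)$. By Lemma 2(a),
$$\varphi(\mathsf e\mathsf X_0)=v,\qquad\varphi(\mathsf e\sqrt\ell\,\mathsf z)=-\ell v .$$
The limit of $H_k$ is $t\mathsf X_0+\mathsf n$, where
$$\mathsf n=\mathsf X_0/v_0-\mathsf e/v-\sqrt\ell\,\mathsf z .$$
These identities show that $\mathsf n$ is orthogonal to $\mathsf X_0$ and $\sqrt\ell\,\mathsf z$, and that $\|\mathsf n\|_2^2=1/v-1/v_0-\ell=t$.

By freeness, $\mathsf n$ is orthogonal to all of $\mathcal E$ except the direction $z$. Hence it lies in $\mathbb Rz\oplus\mathcal M$, once its residual is added to $\mathcal M$. On the entry side it is therefore $N(0,t)$, independent of $\mathsf x_0$ and the Bernoulli labels.

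Now let $\mathsf e'$ be the scalar estimation error, with variance $v'=(1-\epsilon)m(t)$. The limit of $R_{k+1}$ is $\ell_{k+1}\mathsf x_0+\mathsf n'$, where
$$\mathsf n'=\mathsf x_0/v_0-\mathsf e'/v'-\mathsf n .$$
The same calculation shows that $\mathsf n'$ has variance $\ell_{k+1}$ and is orthogonal to $\mathsf x_0$ and $\mathsf n$. It depends on the Gaussian family $\mathbb Rz\oplus\mathcal M$ only through $\mathsf n$, so it is orthogonal to that whole family. Thus it lies in the enlarged $\mathcal E$ and is orthogonal to $z$. This closes the induction and proves (i), for every $\epsilon$.

*Step 2: a potential.* If $q<2\beta$, Proposition 1 gives a unique fixed point $(t_*,\ell_*)$ for each $(\alpha,\epsilon)$, and geometric convergence to it. Uniqueness and monotonicity make the fixed point continuous and monotone in each parameter. Only these properties are used below.

Measure the entropy of $\mathsf w$, and of each $W_e$, relative to $\delta_0$ plus Lebesgue measure. Let $\mathcal K(t)=h(\mathsf w\mid\mathsf h)$, so that $\mathcal K'=-m/2$. Define
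$$\Psi=(1-\epsilon)\mathcal K(t)+\mathcal H(\alpha,\ell)+\frac12\log\frac{1/v_0+t+\ell}{2\pi e}.$$
This function is $C^1$. Its derivatives in $t$ and $\ell$ vanish at the fixed point. Write $\Psi_*(\alpha,\epsilon)$ for its value there.

As $\epsilon\to1$, $t_*$ stays bounded and $\ell_*\to\infty$. So $\Psi_*\to0$ by Lemma 2(c). The chain rule along continuous monotone paths gives
$$\Psi_*(0,0)-\int_0^\alpha L\{\alpha',\ell_*(\alpha',0)\}\,d\alpha'=\Psi_*(\alpha,0)=\int_0^1\mathcal K\{t_*(\alpha,\epsilon)\}\,d\epsilon .\tag{9}$$
At $\alpha=\epsilon=0$, the fixed point is $(0,0)$. Adding the entropy of $G$ to (8) shows that $N^{-1}h(\Omega)\to\Psi_*(0,0)$.

*Step 3: a lower bound on the posterior entropy.* For any estimator $\hat\Sigma$ based on $y_1,\dots,y_j$,
$$I(\Omega;y_{j+1}\mid y_1,\dots,y_j)\le E\,\mathrm{KL}\{N(0,\Sigma)\|N(0,\hat\Sigma)\}.$$
The choice $\hat\Sigma=I$ bounds the left side by $O(p)$.

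For $j/p\to\alpha'$, run (4) on the first $j$ observations and take $\hat\Sigma=g(R_k-S)$. By Step 1, the right side is $pL(\alpha',\ell_k)/2+o(p)$. Let $k\to\infty$, sum over $j$, and apply Fatou's lemma. The first equality in (9) gives
$$\liminf N^{-1}h(\Omega\mid Y)\ge\Psi_*(\alpha,0).\tag{10}$$

*Step 4: the matching upper bound.* Let $h_p(\epsilon)$ be the entropy of $W_{12}$ given $Y$ and the other revealed entries. It is nonincreasing in $\epsilon$ and uniformly bounded above. The chain rule in a uniformly random order, with the diagonal last, gives
$$h(\Omega\mid Y)\le N\int_0^1h_p(\epsilon)\,d\epsilon+o(N).\tag{11}$$

An entropy is at most the corresponding cross-entropy with $P_{t_k}(\cdot\mid H_{k,12})$. For each value of $B_{12}$, the log-density of this law is continuous and has quadratic growth. By Step 1, the cross-entropy tends to $\mathcal K(t_k)$. Hence
$$\limsup_ph_p(\epsilon)\le\mathcal K\{t_*(\alpha,\epsilon)\}.$$
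Use this bound on $[\epsilon_0,1]$, together with (9), (10) and (11). For every $\epsilon_0>0$ we obtain
$$\epsilon_0\liminf_ph_p(0)\ge\liminf_p\int_0^{\epsilon_0}h_p(\epsilon)\,d\epsilon\ge\int_0^{\epsilon_0}\mathcal K\{t_*(\alpha,\epsilon)\}\,d\epsilon .$$
Dividing by $\epsilon_0$ and letting $\epsilon_0\to0$ gives $\liminf h(W_{12}\mid Y)\ge\mathcal K(t_*)$.

The expected divergence in (5) is the cross-entropy minus $h(W_{12}\mid Y)$. Its upper limit is therefore at most
$$\mathcal K(t_k)-\mathcal K(t_*)\le v_0(t_*-t_k)/2 .$$
Pinsker's inequality gives the statement on edge probabilities. ∎

### A.8 Proof of Corollary 1

At $\ell=0$ we have $\varphi\{(\omega-\kappa)\mathsf a\}=\alpha q/\beta\ne0$, so $t_1>0$. Part (i) then follows from Theorem 2(i).

For (ii), let $\pi=\Pr(B_{12}=1\mid Y)$. For every rule and every $c>0$,
$$q\,\mathrm{TPR}-c(1-q)\,\mathrm{FPR}\le E\{\pi-c(1-\pi)\}_+ .$$
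By Theorem 2, the right side converges to its value in the scalar experiment at $t_*$. Choose $c$ equal to the posterior odds at $\mathsf h=z\sqrt{t_*}$. In the scalar experiment, the rule $|\mathsf h|>z\sqrt{t_*}$ then attains equality. This gives (ii).

For (iii), apply Lemma 5 to $(I+S)^{-1}$. Its diagonal is asymptotically constant. As in Step 1 of Section A.7, its rescaled off-diagonal entries converge to $a_1\mathsf w+a_2\mathsf g'$ for some constants $a_1,a_2$. Put $t_{\rm LR}=a_1^2/a_2^2$.

On the matrix side, the best affine function of this statistic estimates $\omega$ with squared error $(1/v_0+t_{\rm LR})^{-1}$. It is a function of $\mathsf a$ at $\ell=0$, so this error is at least $v(\alpha,0)$. Hence $t_{\rm LR}\le t_1$. ∎
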